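# A sharp coercivity bound for a class of asymptotically pseudomonotone $J$-completely continuous fields in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $J$ be the duality mapping of a uniformly convex and uniformly smooth Banach space, and let $T$ be completely continuous. Isac and Li proved that the complementarity problem for an asymptotically pseudomonotone field $f=J-T$ is solvable exactly when $f$ has no exceptional family of elements (EFE). We study such fields when $T$ is weakly sequentially continuous or is a gradient. On every closed convex cone of nonnegative functions in $L^p$ without a bounded base, they satisfy $\liminf_{\|x\|\to\infty}\langle f(x),x\rangle/\|x\|^2\ge c_p$. The best constant is $c_p=1-4^{1/p}(1-1/p)$ for $1<p\le2$ and $c_p=1$ for $2<p<\infty$. For $p\ne2$ these problems are therefore always solvable. We also determine the uniformly convex and uniformly smooth nonatomic Köthe spaces in which such a field can have an EFE, the cone being the whole space. Examples show that neither the hypothesis on $T$ nor the absence of a bounded base can be omitted.

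**Key words:** Exceptional family of elements, Complementarity, Duality mapping, Pseudomonotonicity, Best constant

## INTRODUCTION

Exceptional families of elements (Isac *et al*., 1997) describe how a complementarity problem can fail to have a solution. Isac and Li (2005) defined them for fields $f=J-T$ in uniformly convex and uniformly smooth Banach spaces, with $l^p$, $L^p$ and Sobolev spaces as examples. Their final result says that an asymptotically pseudomonotone field of this form gives a solvable problem if and only if it has no EFE.

Related equivalences are known for wider classes of pseudomonotone and quasimonotone mappings. They connect solvability with coercivity, with the absence of EFE, or with strict feasibility (Crouzeix, 1997; Daniilidis and Hadjisavvas, 1999; Bianchi *et al*., 2004; 2006; He *et al*., 2007). Each leaves a condition to be verified. In a Hilbert space this is unavoidable: if $e$ is a unit vector of the cone, the monotone field $x-\langle e,x\rangle e-e$ gives an unsolvable problem.

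In this paper we show that the situation is different in $L^p$, $p\ne2$. We assume a condition (W), satisfied by every completely continuous $T$ that is weakly sequentially continuous or is a gradient. On cones of nonnegative functions without a bounded base, asymptotic pseudomonotonicity then forces quadratic coercivity, and we find the best constant (Theorem 2). No feasibility or growth assumption is made. The same bound holds on many cones in $l^p$ and in Sobolev spaces.

Under (W), we then determine which cones of nonnegative $L^p$ functions, which pointed cones of $l^p$, and which nonatomic Köthe spaces in the class of Isac and Li allow an asymptotically pseudomonotone field to have an EFE (Theorems 5 and 6). Without (W), every nonzero cone carries a monotone field with an EFE (Theorem 7).

The idea that quasiconvexity of a sum of functions of separate variables forces convexity properties goes back to Debreu and Koopmans (1982). Here the second variable is supplied by a weakly null sequence.

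## PRELIMINARY

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space, and $J(x)=\operatorname{grad}(\|x\|^2/2)$. The mapping $J$ is continuous and homogeneous, and
$$\langle J(x)-J(y),x-y\rangle\ge(\|x\|-\|y\|)^2. \tag{1}$$

A *cone* is a closed convex cone $K\ne\{0\}$. It is *pointed* if $K\cap(-K)=\{0\}$. It *has a bounded base* if some $\psi\in E^*$ satisfies $\langle\psi,x\rangle\ge\|x\|$ on $K$. Measures are $\sigma$-finite, $1<p<\infty$, and $L^p_+(\mu)$ is the cone of nonnegative functions.

A function is *quasiconvex* if its sublevel sets are convex. We use two elementary facts about functions on an interval.

(F1) A $C^1$ function $\varphi$ fails to be quasiconvex if and only if $\varphi'(\theta_1)>0>\varphi'(\theta_2)$ for some $\theta_1<\theta_2$. Pointwise limits of quasiconvex functions are quasiconvex.

(F2) If differentiable convex functions on $\mathbb R$ converge pointwise to a differentiable function, then their derivatives converge to its derivative.

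The following three lemmas are known. For the first, compare (Lin *et al*., 1988).

**Lemma 1** A pointed cone without a bounded base contains a weakly null sequence of unit vectors.

**Proof** Suppose that $K$ contains no such sequence. Let $A$ be the weak closure of the set of unit vectors of $K$. In a reflexive space the weak closure of a bounded set is its weak sequential closure, so $0\notin A$. The closed convex hull $C\subset K$ of $A$ is weakly compact. If $0\in C$, then $0$ is an extreme point of $C$ because $K$ is pointed, and Milman's theorem gives $0\in A$. Hence $0\notin C$. Separating $0$ from $C$ gives a bounded base. ∎

**Lemma 2** If $\mu$ is nonatomic and $g$ is measurable with $|g|\le1$, there are measurable functions $\varepsilon_n$ with values $\pm1$ that converge weak* to $g$ in $L^\infty(\mu)$.

**Proof** We may assume that $\mu$ is a probability. Take increasing finite partitions generating a nonatomic $\sigma$-algebra $\Sigma_0$ for which $g$ is measurable. Choose $\Sigma_0$-measurable signs $\varepsilon_n$ with the same integral as $g$ on each cell of the $n$th partition. Then $\int(\varepsilon_n-g)\varphi\,d\mu\to0$ for indicators of cells. This extends to $L^1(\Sigma_0)$ by density and to $L^1(\mu)$ by conditioning. ∎

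**Lemma 3** (see Ball *et al*., 1994) In $L^p(\mu)$ with $1<p\le2$,
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2 .$$

## COMPLEMENTARITY PROBLEMS AND PSEUDOMONOTONE FIELDS

The problem $NCP(f,K)$ asks for $x\in K$ such that $\langle f(x),x\rangle=0$ and $\langle f(x),y\rangle\ge0$ for all $y\in K$. By a *field* we mean a $J$-completely continuous field: $f=J-T$, where $T:E\to E^*$ is continuous and sends bounded sets to relatively compact sets. The next two definitions and Theorem 1 come from (Isac and Li, 2005).

**Definition 1** An *EFE* for $f$ with respect to $K$ is a family $\{x_r\}_{r>0}\subset K$, with $\|x_r\|\to\infty$ as $r\to\infty$, for which there are numbers $\mu_r>1$ satisfying
$$\langle T(x_r)-J(\mu_rx_r),\,y-\mu_rx_r\rangle\le0\quad\text{for all }y\in K.$$

**Definition 2** The field $f$ is *asymptotically pseudomonotone* on $K$ if, for some $\rho>0$ and all $x,y\in K$ with $\|x\|>\max\{\|y\|,\rho\}$,
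$$\langle f(y),x-y\rangle\ge0\ \Longrightarrow\ \langle f(x),x-y\rangle\ge0 .$$

If this implication holds for all $x,y\in K$, then $f$ is *pseudomonotone* on $K$. Monotone fields are pseudomonotone.

**Theorem 1** (Isac and Li, 2005) If $f$ is a field and $NCP(f,K)$ has no solution, then $f$ has an EFE with respect to $K$.

Replacing $y$ by $\mu_ry$ in Definition 1, we see that an EFE satisfies
$$\langle f(x_r),x_r-y\rangle\le(1-\mu_r)\langle J(x_r),x_r-y\rangle<0\quad(y\in K,\ \|y\|<\|x_r\|). \tag{2}$$
Put
$$\gamma(f,K)=\liminf_{x\in K,\ \|x\|\to\infty}\frac{\langle f(x),x\rangle}{\|x\|^2}.$$

**Corollary 1** If $\gamma(f,K)>0$, then for every $b\in E^*$ the field $f-b$ has no EFE with respect to $K$, and the solution set of $NCP(f-b,K)$ is nonempty and bounded.

**Proof** We have $\langle f(x)-b,x\rangle>0$ for all $x\in K$ of large norm. This bounds the solutions and, by Eq.(2) with $y=0$, excludes an EFE. Theorem 1 gives a solution. ∎

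We now introduce our hypothesis on $T$.

**Definition 3** A field $J-T$ satisfies *condition* (W) if
$$W(y,x)=\int_0^1\langle T(y+\theta(x-y)),x-y\rangle\,d\theta$$
is weakly sequentially continuous on $E\times E$. We write $\mathcal A(K)$ for the class of fields that satisfy (W) and are asymptotically pseudomonotone on $K$.

**Lemma 4** A field $J-T$ satisfies (W) if $T$ is weakly sequentially continuous, or if $T=\operatorname{grad}G$ for some $G:E\to\mathbb R$.

**Proof** In the first case compactness implies that $T$ sends weakly convergent sequences to norm convergent ones, and dominated convergence applies. In the second case $W(y,x)=G(x)-G(y)$. If $x_n\rightharpoonup x$, then $x_n-x$ tends to zero uniformly on compact subsets of $E^*$. Hence $G(x_n)-G(x)=W(x,x_n)\to0$. ∎

Sums of completely continuous mappings of these two kinds are also allowed, since $W$ depends linearly on $T$.

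## A REDUCTION TO THE PLANE

We use limits of the norm along sequences, as in the theory of types (Krivine and Maurey, 1981).

**Definition 4** Let $e\in K$ be a unit vector. A function $Q=N^2/2$ on $\mathbb R^2$ is *attached to $e$ in $K$* if there is a weakly null sequence of unit vectors $u_n\in K$ such that
$$N(t,r)=\lim_n\|te+ru_n\|\quad\text{for all }(t,r)\in\mathbb R^2 .$$

By equicontinuity, the convergence is locally uniform, and every weakly null sequence of unit vectors has a subsequence for which the limit exists. We have $N(1,0)=N(0,1)=1$, and weak lower semicontinuity gives $N(t,r)\ge|t|$. Thus $N$ is a norm. It inherits uniform smoothness from $E$, so $Q$ is $C^1$. We write $P=[0,\infty)^2$.

**Proposition 1** Let $f=J-T\in\mathcal A(K)$, and let $S$ be a nonempty set of unit vectors of $K$. Suppose that one function $Q$, with $\partial_1Q(0,1)\ge0$, is attached in $K$ to every $e\in S$. Put
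$$\tau_e(t)=\langle T(te),e\rangle,\qquad L=\limsup_{t\to\infty}\ \sup_{e\in S}\frac{\tau_e(t)}t .$$
Then $L\le1$. If $L>0$, then $H(t,r)=Q(t,r)-Lt^2/2$ is nonnegative and $\sqrt H$ is sublinear on $P$. In particular, $H$ is then convex on $P$.

**Proof** Let $\rho$ be as in Definition 2.

*Step 1.* Let $z(\theta)=y+\theta h$, $0\le\theta\le1$, be a segment in $K$ on which the norm exceeds $\rho$. We claim that
$$\varphi(\theta)=\tfrac12\|z(\theta)\|^2-W(z(0),z(\theta))$$
is quasiconvex. Its derivative is $\langle f(z(\theta)),h\rangle$. If the claim fails, (F1) gives points $z_1,z_2$ of the segment with
$$\langle f(z_1),z_2-z_1\rangle>0>\langle f(z_2),z_2-z_1\rangle .$$
This condition is open and symmetric in $z_1,z_2$. By strict convexity, the norm is not constant on any subsegment. We may therefore arrange that $\|z_1\|<\|z_2\|$, which contradicts Definition 2.

*Step 2.* Fix $e\in S$ and its sequence $u_n$. Let $a=(a_1,a_2)$ and $b=(b_1,b_2)$ be points of $P$ with $a_1<b_1$, and suppose that $N>\rho$ on $[a,b]$. For large $n$, Step 1 applies to the image of $[a,b]$ under $(t,r)\mapsto te+ru_n$. Letting $n\to\infty$ and using (W), we find that
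$$Q(t,r)-\int_0^t\tau_e(s)\,ds$$
is quasiconvex on $[a,b]$. With $d=(b-a)/(b_1-a_1)$, (F1) gives
$$Q'(a)d>\tau_e(a_1)\ \Longrightarrow\ Q'(b)d\ge\tau_e(b_1). \tag{3}$$

*Step 3.* Let $\beta>0$ and $d=(1,\beta)$. Take $a=(0,R)$, where $R>\rho$ and $R\beta>\|T(0)\|$. For every $e\in S$,
$$Q'(a)d=R(\partial_1Q(0,1)+\beta)\ge R\beta>\tau_e(0).$$
Convexity of $Q$ gives $N(a+td)\ge R$ for $t\ge0$. By Eq.(3), for $t>0$,
$$\sup_{e\in S}\tau_e(t)/t\le Q'(d+a/t)d .$$
The right side tends to $Q'(d)d=N(1,\beta)^2$ as $t\to\infty$. Letting $\beta\to0$, we obtain $L\le1$.

*Step 4.* Assume $L>0$, and suppose that $H$ is not quasiconvex on $P$. Then there are $a,b\in P$ with
$$H'(a)(b-a)>0>H'(b)(b-a).$$
By continuity we may take them in the interior of $P$. Convexity of $Q$ excludes $a_1=b_1$, so by symmetry we may assume $0<a_1<b_1$. With $d=(b-a)/(b_1-a_1)$, choose $\delta>0$ such that
$$Q'(a)d>(L+\delta)a_1,\qquad Q'(b)d<(L-\delta)b_1 .$$
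For all large $\lambda$ we have $N>\rho$ on $[\lambda a,\lambda b]$, and the definition of $L$ gives
$$\sup_{e\in S}\tau_e(\lambda a_1)\le(L+\delta)\lambda a_1<Q'(\lambda a)d .$$
Eq.(3) now yields
$$\sup_{e\in S}\tau_e(\lambda b_1)\le Q'(\lambda b)d<(L-\delta)\lambda b_1$$
for all large $\lambda$. This implies $L\le L-\delta$, a contradiction.

Thus $H$ is quasiconvex on $P$. It is nonnegative because $L\le1$ and $N(t,r)\ge|t|$. Since $H$ is homogeneous of degree two, $\sqrt H$ is the gauge on $P$ of the convex set $\{H\le1\}\cap P$. Hence it is sublinear. ∎

## A SHARP LOWER BOUND IN $L^p$ SPACES

**Definition 5** A cone $K$ satisfies *condition* $(D_p)$ if
$$Q_p(t,r)=\tfrac12(|t|^p+|r|^p)^{2/p}$$
is attached in $K$ to every unit vector of $K$.

**Lemma 5** Condition $(D_p)$ holds in each of the following cases:

(a) $E=L^p(\mu)$, and $K\subset L^p_+(\mu)$ has no bounded base;

(b) $E=l^p$, and $K$ is either $l^p$ or a pointed cone without a bounded base;

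(c) $K=E=L^p(\mu)$ with $\mu$ nonatomic;

(d) $E$ is $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$, with $\Omega\subset\mathbb R^d$ open and norm $(\sum_{|\alpha|\le m}\|D^\alpha x\|_p^p)^{1/p}$, and $K$ contains all nonnegative test functions.

**Proof** In (a), take $u_n$ from Lemma 1. For a unit vector $e\in K$, put $v_n=\min\{e,u_n\}$. Then
$$\|v_n\|^p\le\int e^{p-1}u_n\,d\mu\to0 .$$
Since $e-v_n$ and $u_n-v_n$ have disjoint supports, $\|te+ru_n\|^p\to|t|^p+|r|^p$.

In (b), $K$ again contains a weakly null sequence of unit vectors. It tends to zero coordinatewise, and the same limit follows by approximating $e$ with finitely supported vectors.

In (c) and (d), take normalized indicators or nonnegative test functions whose supports have measure tending to zero. They are weakly null by Hölder's inequality. The restrictions of $e$, and in (d) of its derivatives, to these supports tend to zero in $L^p$. This gives the same limit. ∎

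Put $c_p=1-\kappa_p$, where
$$\kappa_p=\begin{cases}4^{1/p}(1-1/p),&1<p\le2,\\ 0,&p>2.\end{cases}$$
The function $4^s(1-s)$ decreases strictly on $[1/2,1]$. Hence $c_2=0$, and $c_p>0$ for $p\ne2$.

**Theorem 2** If $K$ satisfies $(D_p)$, then
$$\gamma(f,K)\ge c_p\quad\text{for every }f\in\mathcal A(K).$$
For each cone $K\subset L^p_+(\mu)$ without a bounded base, equality is attained by a field $J-T$ that is monotone on $K$, with $T$ linear of rank at most one.

**Proof** Apply Proposition 1 with $Q=Q_p$ and with $S$ the set of all unit vectors of $K$. Then $\gamma(f,K)=1-L$. We must prove $L\le\kappa_p$, so assume $L>0$. Then $H=Q_p-Lt^2/2$ is convex on $P$.

If $p>2$, then $H(t,1)=\frac12-\frac12Lt^2+O(t^p)$ as $t\downarrow0$, which contradicts convexity.

If $p\le2$, the Hessian of $H$ at $(1,1)$ is
$$\frac{4^{1/p}}4\begin{pmatrix}p&2-p\\2-p&p\end{pmatrix}-\begin{pmatrix}L&0\\0&0\end{pmatrix}.$$
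Its determinant is nonnegative, so
$$L\le\frac{4^{1/p}}4\Big(p-\frac{(2-p)^2}p\Big)=\kappa_p .$$

For the equality statement, take a unit vector $e\in K\subset L^p_+(\mu)$ and put
$$\psi=J(e)=e^{p-1},\qquad f(x)=J(x)-\kappa_p\langle\psi,x\rangle\psi .$$
This field satisfies (W), and $\gamma(f,K)=c_p$. It remains to show that its potential $\frac12\|x\|^2-\frac12\kappa_p\langle\psi,x\rangle^2$ is convex on $L^p_+(\mu)$. This is clear for $p\ge2$, so let $p<2$.

Consider a segment with distinct endpoints $x_0,x_1\ge0$, and put $h=x_1-x_0$. By continuity it suffices to treat its translates by $\eta(x_0+x_1)$, $\eta>0$. At each point $x$ of such a translate, $|h|\le x/\eta$, so we may differentiate twice under the integral sign. The second derivative in the direction $h$ is unchanged when $x$ is rescaled, so assume $\|x\|=1$.

Let $\mathbb E$ denote expectation for the probability $x^p\,d\mu$ on $\{x>0\}$, and put $\xi=h/x$ and $\zeta=\psi/x^{p-1}$. The second derivative of $\frac12\|\cdot\|^2$ in the direction $h$ is
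$$B=(p-1)\mathbb E\xi^2+(2-p)(\mathbb E\xi)^2=(\mathbb E\xi)^2+(p-1)\operatorname{Var}\xi .$$
We have $\zeta\ge0$ and $\mathbb E\zeta^{p/(p-1)}\le\int e^p\,d\mu=1$. With $m=\mathbb E\zeta$, Hölder's inequality gives
$$\mathbb E\zeta^2=\mathbb E(\zeta^{2-p}\zeta^p)\le m^{2-p}.$$
Since $\langle\psi,h\rangle=m\,\mathbb E\xi+\operatorname{Cov}(\xi,\zeta)$, the Cauchy-Schwarz inequality yields
$$\langle\psi,h\rangle^2\le B\Big(m^2+\frac{\operatorname{Var}\zeta}{p-1}\Big)\le B\,\frac{m^{2-p}-(2-p)m^2}{p-1}.$$
The last fraction is largest when $m^p=1/2$, where it equals $1/\kappa_p$. Thus $B\ge\kappa_p\langle\psi,h\rangle^2$, and convexity follows. ∎

For $p>2$ the constant $1$ is attained on every cone by $f=J$. For $p<2$ the whole space has a larger constant than its positive cone when $\mu$ is nonatomic.

**Theorem 3** Let $E=L^p(\mu)$ with $\mu$ nonatomic and $1<p\le2$. Then
$$\min_{f\in\mathcal A(E)}\gamma(f,E)=2-p .$$

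**Proof** Take signs $\varepsilon_n$ converging weak* to $0$. For a unit vector $e$, the sequence $u_n=\varepsilon_ne$ is weakly null and gives
$$N(t,r)^p=\tfrac12(|t+r|^p+|t-r|^p),$$
independently of $e$. Here $Q(t,1)=\frac12+\frac12(p-1)t^2+O(t^4)$. Proposition 1, with $S$ the unit sphere, gives $L\le p-1$. This is the lower bound.

If $\|\psi\|=1$, Lemma 3 shows that $\|x\|^2-(p-1)\langle\psi,x\rangle^2$ is convex. The monotone field $J(x)-(p-1)\langle\psi,x\rangle\psi$ attains the bound. ∎

## A NOTION OF PYTHAGOREAN VECTOR

We now describe the geometric obstruction in a general space $E$.

**Definition 6** A unit vector $e\in E$ is *Pythagorean* if
$$\|te+u_n\|^2-\|u_n\|^2\to t^2$$
for every $t\in\mathbb R$ and every weakly null sequence $(u_n)$ in $E$.

Requiring this of all unit vectors gives property $(m_2)$ of Kalton and Werner (1995).

**Theorem 4** If $f\in\mathcal A(E)$ has an EFE with respect to a cone $K$, then $K$ contains a Pythagorean vector.

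**Proof** We begin with the usual recession argument. By Eq.(2) and Definition 2, for large $r$,
$$\langle f(y),x_r-y\rangle<0\quad(y\in K,\ \|y\|<\|x_r\|). \tag{4}$$
Choose $r_n\to\infty$ so that $v_n=x_{r_n}/\|x_{r_n}\|$ converges weakly to some $v\in K$ and $T(v_n)$ converges in norm to some $\chi$. Taking $y=v_n$ in Eq.(4) gives $\langle T(v_n),v_n\rangle>1$ for large $n$. Hence $\langle\chi,v\rangle\ge1$, and $v\ne0$.

For fixed $y\in K$, dividing Eq.(4) by $\|x_{r_n}\|$ and passing to the limit gives $\langle f(y),v\rangle\le0$. Therefore $e=v/\|v\|$ satisfies $\tau_e(t)\ge t$ for all $t\ge0$.

Let $Q$ be attached to $e$ in $E$ by a sequence $u_n$. Replacing $u_n$ by $-u_n$ changes the sign of $\partial_1Q(0,1)$, so assume that this number is nonnegative. Proposition 1, for the cone $E$ and $S=\{e\}$, gives $L=1$. Since $H(t,0)=0$, sublinearity yields
$$\sqrt{H(t,1)}\le\sqrt{H(0,1)}\quad(t\ge0).$$
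On the other hand, $t\mapsto H(t,1)$ is convex on $[0,\infty)$ and has a nonnegative derivative at $0$. It is therefore constant, and $Q(t,r)=(t^2+r^2)/2$ on $P$.

In particular $\partial_1Q(0,1)=0$, so the argument also applies to $-u_n$. As $Q$ is even, the identity holds on $\mathbb R^2$.

Finally, every weakly null sequence has a subsequence that either tends to zero in norm, or has norms converging to a positive number and, after normalization, defines an attached function. In both cases the limit in Definition 6 holds along that subsequence. Hence $e$ is Pythagorean. ∎

Recall that a Köthe function space is a Banach space of measurable functions in which $|y|\le|x|$ and $x\in E$ imply $y\in E$ and $\|y\|\le\|x\|$, with the standard local integrability conventions. When it is reflexive, its dual consists of functions acting by integration (Lindenstrauss and Tzafriri, 1979). The next result, and its use of oscillating signs, are analogous to the description of Flinn elements by Kalton and Randrianantoanina (1994).

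**Proposition 2** Let $E$ be a Köthe function space over a nonatomic measure $\mu$, and let $e$ be Pythagorean. Put $A=\{e\ne0\}$. There is a measurable $w>0$ on $A$ such that
$$\|x\|^2=\int_Awx^2\,d\mu+\|x1_{A^c}\|^2\quad\text{for all }x\in E. \tag{5}$$

**Proof** Multiplication by a sign function $\varepsilon$ is an isometry, and $J(\varepsilon x)=\varepsilon J(x)$. We may thus assume $e\ge0$. All quotients below are set equal to zero outside $A$.

Fix $x\in E$, and put $x_s=(x^2+se^2)^{1/2}$ for $s>0$. By Lemma 2, choose signs $\varepsilon_n$ converging weak* to $\sqrt s\,e/x_s$. Then $\varepsilon_nx_s\rightharpoonup\sqrt s\,e$. Definition 6 and (F2) give $\langle J(\varepsilon_nx_s),e\rangle\to\sqrt s$. Since this pairing equals $\int\varepsilon_neJ(x_s)\,d\mu$, we obtain
$$\langle J(x_s),e^2/x_s\rangle=1 .$$

The curve $s\mapsto x_s$ is differentiable in $E$ with derivative $e^2/(2x_s)$, because its pointwise second derivative is bounded in modulus by $e/(4s^{3/2})$. Hence $\frac d{ds}\|x_s\|^2=1$. As $x_s\to|x|$ when $s\downarrow0$,
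$$\|(x^2+se^2)^{1/2}\|^2=\|x\|^2+s\quad(x\in E,\ s>0). \tag{6}$$

Let $h=e1_B$ with $B\subset A$ measurable. Replace $x$ by $x+\theta h$ in Eq.(6) and differentiate at $\theta=0$. This is justified in the same way, since the pointwise second derivative in $\theta$ is bounded by $e/\sqrt s$. We get
$$\langle J(x),h\rangle=\langle J(x_s/\sqrt s),\ \sqrt s\,xh/x_s\rangle .$$
As $s\to\infty$, we have $x_s/\sqrt s\to e$ in norm. The second entry is bounded in modulus by $|x|$ and tends pointwise to $x1_B$. Therefore
$$\int_BeJ(x)\,d\mu=\int_BxJ(e)\,d\mu .$$
Thus $J(x)=wx$ on $A$ for every $x\in E$, where $w=J(e)/e$. Integrating $J$ along the segment from $x1_{A^c}$ to $x$ gives Eq.(5). Taking $x=e1_B$ in Eq.(5) shows that $w>0$ almost everywhere on $A$. ∎

## APPLICATIONS TO SOLVABILITY AND EXCEPTIONAL FAMILIES

We first show that no lower bound holds on a cone with a bounded base. The example is modelled on the nonconvex quasiconvex quadratic forms of Martos (1969).

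**Proposition 3** If $K\subset E$ has a bounded base, then for each $M>1$ there is $f\in\mathcal A(K)$ with an EFE with respect to $K$ and with $\gamma(f,K)\le1-M$.

**Proof** Choose $\psi$ with $\langle\psi,x\rangle\ge\|x\|$ on $K$, and put
$$f(x)=J(x)-M(1+\langle\psi,x\rangle)\psi,\qquad \Phi(x)=\big(M(1+\langle\psi,x\rangle)^2-\|x\|^2\big)^{1/2}.$$
The function $\Phi$ is positive on $K$. It is concave there, because for $\lambda\ge0$ the inequality $\lambda\le\Phi(x)$ is the convex constraint
$$(\lambda^2+\|x\|^2)^{1/2}\le\sqrt M(1+\langle\psi,x\rangle).$$
On $K$ we have $f=-\Phi\operatorname{grad}\Phi$. This is a positive function times a monotone mapping, so $f$ is pseudomonotone on $K$. Condition (W) follows from Lemma 4.

For $x,y\in K$,
$$\langle f(x),y\rangle\le\big((1-M)\|x\|-M\big)\|y\| .$$
Hence $\gamma(f,K)\le1-M$, and $NCP(f,K)$ has no solution. Theorem 1 gives an EFE. ∎

**Theorem 5** Let $K$ be a cone of nonnegative functions in $L^p(\mu)$, or a pointed cone in $l^p$. Some $f\in\mathcal A(K)$ has an EFE with respect to $K$ if and only if $p=2$ or $K$ has a bounded base. In all other cases, $NCP(f-b,K)$ has a nonempty bounded solution set for every $f\in\mathcal A(K)$ and every $b\in E^*$.

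**Proof** Proposition 3 covers cones with a bounded base. If $p=2$, take a unit vector $e\in K$. The field $f(x)=x-\langle e,x\rangle e-e$ belongs to $\mathcal A(K)$ and satisfies $\langle f(x),e\rangle=-1$, so Theorem 1 gives an EFE. In the remaining cases apply Lemma 5, Theorem 2 and Corollary 1. ∎

**Theorem 6** Let $E$ be a uniformly convex and uniformly smooth Köthe function space over a nonatomic measure. The following are equivalent:

(i) some $f\in\mathcal A(E)$ has an EFE with respect to $E$;

(ii) $E$ contains a Pythagorean vector;

(iii) Eq.(5) holds for some set $A$ of positive measure and some weight $w>0$ on $A$.

If $E$ is rearrangement invariant on $[0,1]$, these conditions hold exactly when $E=L^2[0,1]$ with a constant multiple of the usual norm.

**Proof** Theorem 4 and Proposition 2 give (i)⇒(ii)⇒(iii). Assume (iii). Take a unit vector $e$ supported in $A$, and put $\psi=J(e)=we$. By Eq.(5),
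$$\|x\|^2-\langle\psi,x\rangle^2=\|x-\langle\psi,x\rangle e\|^2 .$$
This function is convex and constant in the direction $e$. Hence $f(x)=J(x)-(1+\langle\psi,x\rangle)\psi$ belongs to $\mathcal A(E)$ and satisfies $\langle f(x),e\rangle=-1$. Theorem 1 gives (i).

Suppose that $E$ is rearrangement invariant and satisfies (iii). Subsets of $A$ of equal measure have equal integrals of $w$, so $w$ is a constant $c$. Thus $J(x)=cx$ on $A$ for all $x$. The mapping $J$ commutes with translations modulo $1$, and the rational translates of $A$ cover almost all of $[0,1]$. Hence $J(x)=cx$ and $\|x\|^2=c\int x^2$. The converse is immediate. ∎

We finish with fields that need not satisfy (W). The next example shows that this condition cannot be deleted from the results above, even for monotone fields.

**Theorem 7** For every cone $K$ in every space $E$ considered here, there is a field $J-T$ that is monotone on $E$ and has an EFE with respect to $K$, with $T$ Lipschitz and taking values in a line.

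**Proof** Take a unit vector $e\in K$, and put
$$\psi=J(e),\qquad T(x)=(2\|x\|-\langle\psi,x\rangle+1)\psi .$$
Given $x,y\in E$, let $\alpha=\|x\|-\|y\|$ and $\beta=\langle\psi,x-y\rangle$. By Eq.(1),
$$\langle f(x)-f(y),x-y\rangle\ge\alpha^2-(2\alpha-\beta)\beta=(\alpha-\beta)^2\ge0 .$$
Moreover, $\langle f(x),e\rangle\le-\|x\|+\langle\psi,x\rangle-1\le-1$ for every $x$. Thus $NCP(f,K)$ has no solution, and Theorem 1 applies. ∎

A field is *$k$-cyclically monotone* on $K$ if $\sum_{i=1}^k\langle f(z_i),z_{i+1}-z_i\rangle\le0$ whenever $z_1,\dots,z_k\in K$ and $z_{k+1}=z_1$. The case $k=2$ is monotonicity. A larger finite $k$ restores coercivity without (W).

**Theorem 8** For each $p\ne2$ there are an integer $k_p$ and a number $\delta_p>0$ with the following property. If $K$ satisfies $(D_p)$ and the field $f$ is $k_p$-cyclically monotone on $K$, then
$$\langle f(x)-f(0),x\rangle\ge\delta_p\|x\|^2\quad(x\in K),$$
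and $NCP(f,K)$ is solvable. For $1<p<2$ the least possible $k_p$ is $3$.

**Proof** The hypotheses are preserved on replacing $f$ by $x\mapsto(f(\lambda x)-f(0))/\lambda$, $\lambda>0$. It therefore suffices to prove $\langle f(e),e\rangle\ge\delta_p$ when $f(0)=0$ and $e\in K$ is a unit vector. Let $u_n$ be given by $(D_p)$. By (F2) and the compactness of $T$,
$$\langle f(te+ru_n),u_n\rangle\to\partial_2Q_p(t,r). \tag{7}$$

Let $p<2$. The cycle $0,x,y$ gives
$$\langle f(x),y\rangle\le\langle f(x),x\rangle+\langle f(y),y\rangle .$$
Take $x=e/2+ru_n$ with $r>0$, and add the inequalities for $y=e$ and $y=3ru_n$. Since $e+3ru_n=2x+ru_n$, Eq.(7) gives
$$\langle f(e),e\rangle\ge r\,\partial_2Q_p(\tfrac12,r)-9r^2\ge2^{p-2}r^p-9r^2 .$$
This is positive for a small $r$ depending only on $p$. So $k_p=3$ works, and Theorem 7 excludes $k_p=2$.

Let $p>2$, and suppose that $f$ is $(2m+2)$-cyclically monotone, where $m\ge2$. Put $s=m^{-1/2}$ and $D(t)=Q_p(t,1)-Q_p(t,0)$. Pass to a subsequence along which $\langle f(se+u_n),e\rangle$ converges to a number $\alpha$.

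Consider the cycle that visits $se+(j/m)u_n$ for $j=0,\dots,m$, and then $te+(j/m)u_n$ for $j=m,\dots,0$. For $0\le r\le1$, the function $\partial_2Q_p(t,r)$ increases with $r$ and takes values in $[0,1]$. Its Riemann sums therefore differ from $D(t)$ by at most $1/m$. Using Eq.(7), we obtain
$$D(s)-D(t)+(t-s)\big(\alpha-\langle f(te),e\rangle\big)\le2/m .$$
Since $D(s)-D(0)\ge-s^2/2$, the choice $t=0$ gives $\alpha\ge-5s/2$. The choice $t=1$ then gives
$$\langle f(e),e\rangle\ge-\frac{5s}2+\frac{D(s)-D(1)-2/m}{1-s}.$$
The right side depends only on $p$ and $m$. As $m\to\infty$, it tends to $D(0)-D(1)=1-4^{1/p}/2>0$. A sufficiently large $m$ thus determines $k_p$ and $\delta_p$.

In both cases, solvability follows from Corollary 1. ∎

## COMMENTS

For $p\ne2$, on the cones of Lemma 5 and under condition (W), the solvability criterion of Isac and Li for asymptotically pseudomonotone fields is always met. Proposition 3, Theorem 7 and the Hilbert space example mark the limits of this improvement. The best constant is discontinuous at $p=2$: it tends to $0$ from the left and equals $1$ for every $p>2$.

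We have not determined the best constant for $p<2$ in cases (b) and (d) of Lemma 5, or the least $k_p$ for $p>2$. We also do not claim a converse to Theorem 4 outside the spaces of Theorem 6.
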